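# A nonmonotone SR1 trust-region method with accelerated worst-case rates for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard worst-case bounds for quasi-Newton trust-region methods are no better than those for steepest descent. We show that a method of this kind can attain the rates of accelerated gradient methods without momentum or extrapolation. It combines the nonmonotone reference value of Ahookhosh and Amini with a symmetric rank-one update that gradually forgets old information. It needs accurate subproblem solutions, but only function values and gradients, and no problem constants. Suppose that the objective is bounded below and has a Lipschitz gradient and a Lipschitz Hessian. Then $O(\min\{\epsilon^{-7/4},\sqrt n\,\epsilon^{-3/2}\})$ evaluations produce an iterate, or an average of consecutive iterates, with gradient norm at most $\epsilon$. If the objective is also convex with bounded level sets, the same algorithm reduces the optimality gap at the rate $O(1/k^2)$. The constants in both bounds are independent of the dimension $n$. Under strong convexity we obtain an accelerated linear rate and Q-superlinear convergence.

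**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Symmetric rank-one update · Evaluation complexity

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is twice continuously differentiable, but only its values and gradients are available. At an iterate $x_k$, a trust-region method computes a trial step $d_k$ from the subproblem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta_k. \tag{2}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, the norm is Euclidean, and the symmetric matrix $B_k$ comes from a quasi-Newton formula. The step is accepted if the reduction in $f$ is a sufficient fraction of the predicted reduction [7].

Grippo, Lampariello and Lucidi [14] measured the reduction in a line search from the value

$$f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},$$

and Deng, Xiao and Zhou [11] carried this idea over to trust regions. Ahookhosh and Amini [1] replaced the maximum by

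$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{3}$$

Their global convergence theory assumes bounded matrices, and their superlinear convergence theorem assumes the Dennis–Moré condition. Many of their experiments end after far fewer than $n$ iterations, a regime that such asymptotic results do not describe. This raises the question whether a quasi-Newton model can provably make a trust-region method faster than steepest descent when $n$ is large. The results known to us leave the following gaps.

- With bounded matrices, the standard trust-region bound for reaching $\|\nabla f(x)\|\le\epsilon$ is $O(\epsilon^{-2})$ evaluations [5]. Nonmonotone line searches have the same bound [6]. Under a Lipschitz Hessian, the best known dimension-free order is $\epsilon^{-7/4}$; see [25] for lower bounds. It is reached, sometimes with a logarithmic factor, through momentum or online learning [4, 10, 18, 19], or through Hessian-vector products [8].
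- The quasi-Newton method of Jiang, Mokhtari and Patitucci [16] needs $O(n^{1/4}\epsilon^{-13/8})$ gradients, and finite-difference Hessians give $O(\sqrt n\,\epsilon^{-3/2})$ [13]. Both bounds deteriorate with $n$.
- For convex problems, the general dimension-free bounds for line-search BFGS are those of steepest descent [12, 17]. The order $1/k^2$ has been obtained by adding extrapolation to a quasi-Newton method [15], and for BFGS on objectives $h(Ax)$ with a growth condition [22].

We give a single trust-region algorithm with the following properties, for objectives that are bounded below and have a Lipschitz gradient and Hessian.

First, it finds an $\epsilon$-stationary point with

$$O\big(\min\{\epsilon^{-7/4},\ \sqrt n\,\epsilon^{-3/2}\}\big)$$

function and gradient evaluations (Corollary 10). The bound of [16] is the geometric mean of these two terms, so ours is of smaller order unless $n$ is of order $\epsilon^{-1/2}$. As in [10, 16, 18], the point found may be an average of iterates.

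Second, if $f$ is convex with bounded level sets, the optimality gap is $O(1/k^2)$ independently of $n$. If $f$ is strongly convex with modulus $\nu$, the leading term of the iteration count is $O(\nu^{-1/2}\log(1/\epsilon))$ (Theorem 12). These are the orders of Nesterov's optimal method [20]. In the strongly convex case the convergence is also Q-superlinear (Theorem 13).

Several ingredients have precedents. The symmetric rank-one (SR1) trust-region method is classical [3, 7]. Correcting a quasi-Newton matrix so that it dominates the Hessian is an idea of Rodomanov and Nesterov [21]. It was applied to SR1 in [23, 24], where trace estimates give dimension-dependent superlinear rates, and [23] also uses shifts and restarts. Our predicted reduction resembles the retrospective one of [2], our radius test uses a cubic decrease as in [9], and the averaging argument follows [10, 18].

The new step is to use the sum of the SR1 corrections as a matrix inequality rather than through its trace. It shows that the secant errors of consecutive iterations cancel, in any dimension, up to an amount controlled by the sum of the predicted reductions. The convex combination (3) keeps that sum finite, which the maximum rule alone does not guarantee.

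Section 2 presents the algorithm and its basic properties. Section 3 proves the complexity bounds, and Section 4 contains concluding remarks.

## 2 Algorithmic framework

For a trial step $d_k$, put $g_k^+=\nabla f(x_k+d_k)$ and $y_k=g_k^+-g_k$, and define

$$w_k=g_k+B_kd_k,\qquad r_k=y_k-B_kd_k,\qquad c_k=-r_k^Td_k,\qquad p_k=-\tfrac12(g_k+g_k^+)^Td_k .$$

Thus $w_k$ is the gradient predicted by the model and $r_k$ is the error of this prediction. Direct substitution gives

$$g_k^+=w_k+r_k,\qquad p_k=m_k(0)-m_k(d_k)+\tfrac12c_k. \tag{4}$$

When $c_k>0$, the SR1 update of $B_k$ is

$$A_k=B_k-\frac{r_kr_k^T}{c_k}.$$

It satisfies $A_kd_k=y_k$, and $p_k$ is the reduction that (2) would predict with $A_k$ in place of $B_k$.

Curvature information becomes outdated as the iterates move. We therefore take $B_{k+1}$ to be a convex combination of $A_k$ and a multiple $b_kI$ of the identity, with a weight proportional to the radius. The radius is limited by a sequence of caps $\bar\delta_k$. For a fixed length $D>0$, we require that

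$$0<\bar\delta_k\le D,\qquad \bar\delta_k\ \text{is nonincreasing},\qquad \sqrt{k+1}\,\bar\delta_k\ \text{is nondecreasing}. \tag{5}$$

Constant caps in $(0,D]$ satisfy (5), and so does our default choice

$$\bar\delta_k=D\max\big\{(k+1)^{-3/7},\ (n(k+1))^{-1/3}\big\}. \tag{6}$$

**Algorithm 1** Nonmonotone SR1 trust-region algorithm

**Step 0.** Choose $x_0\in\mathbf R^n$, $b_0>0$, $D>0$, $\mu\in(0,2/3]$, $\beta\ge2$, an integer $N\ge0$, $\eta_{\max}\in[0,1)$, and caps satisfying (5). Set $B_0=b_0I$, $\delta_0=\bar\delta_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise put $\sigma_k=b_k/D$ and $\theta_k=\delta_k/D$.

**Step 2.** Find an approximate solution $d_k$ of (2) such that

$$\|d_k\|\le\delta_k,\qquad \delta_k\|w_k\|\le\beta\big(m_k(0)-m_k(d_k)\big). \tag{7}$$

**Step 3.** Evaluate $f(x_k+d_k)$ and $g_k^+$, and choose any $\eta_k\in[0,\eta_{\max}]$. The iteration is *successful* if

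$$c_k>0,\qquad A_k\succeq-b_kI,\qquad R_k-f(x_k+d_k)\ge\mu p_k .$$

**Step 4.** If the iteration is successful, set $x_{k+1}=x_k+d_k$, $b_{k+1}=b_k$ and

$$B_{k+1}=(1-\theta_k)A_k+\theta_kb_kI,\qquad 
\delta_{k+1}=\begin{cases}\min\{2\delta_k,\bar\delta_{k+1}\},&p_k\ge\sigma_k\delta_k^3,\\ \delta_k/2,&p_k<\sigma_k\delta_k^3.\end{cases}$$

Otherwise set $x_{k+1}=x_k$, $b_{k+1}=2b_k$, $B_{k+1}=b_{k+1}I$ and $\delta_{k+1}=\min\{\delta_k,\bar\delta_{k+1}\}$. Increase $k$ by one and return to Step 1.

The subproblem and the reference value are those of [1]. The predicted reduction, the radius rule and the response to a rejected step are different. Since (5) gives $\bar\delta_{k+1}\ge\bar\delta_k/2$, we always have $\delta_k\le\bar\delta_k$ and $\theta_k\le1$.

The following assumptions are in force in all statements below.

- **(H1)** The value $f^*=\inf f$ is finite. We write $\Delta=f_0-f^*$.
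- **(H2)** There are $L,M>0$ such that $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|$ for all $x,z\in\mathbf R^n$.

*Remark 1* A global solution of (2) satisfies (7). Indeed, by [7, Section 7.2] there is $\lambda\ge0$ with $w_k=-\lambda d_k$, $B_k+\lambda I\succeq0$ and $\lambda(\delta_k-\|d_k\|)=0$. Hence

$$m_k(0)-m_k(d_k)=\tfrac12d_k^T(B_k+\lambda I)d_k+\tfrac12\lambda\|d_k\|^2\ge\tfrac12\delta_k\|w_k\|.$$

If $\beta>2$, all feasible steps sufficiently close to this solution also satisfy (7). Note that (7) forces $d_k\ne0$ and $m_k(d_k)\le m_k(0)$.

*Remark 2* We denote the set of successful iterations by $S$ and the number of unsuccessful ones by $J$. Once an iteration is declared unsuccessful, we reset $p_k=0$. If the algorithm stops, we continue the sequence $x_k$ as a constant, with $p_k=0$. The bounds of Section 3 are then needed only up to the stopping time. We put

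$$\bar b=\max\{b_0,\ 2L+6MD\},\qquad \bar\sigma=\bar b/D,\qquad F_k=f_{l(k)}-f^*,$$

so that $2L\le\bar b$ and $M\le\bar\sigma$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\mu$, $\beta$, $N$ and $\eta_{\max}$.

**Lemma 3** *For all $k$ we have $-b_kI\preceq B_k\preceq b_kI$. If iteration $k$ is unsuccessful, then $B_{k+1}\preceq B_k+3b_kI$. If $k\in S$, then*

$$0<c_k\le2p_k,\qquad \|w_k\|\le\beta p_k/\delta_k, \tag{8}$$

$$B_{k+1}\preceq B_k-\frac{r_kr_k^T}{c_k}+2\sigma_k\delta_kI. \tag{9}$$

*If $k\in S$ and $p_k<\sigma_k\delta_k^3$, then*

$$\|g_{k+1}\|\le(\beta+2)(b_k\sigma_k\delta_k^3)^{1/2}. \tag{10}$$

*Proof* For $k\in S$ we have $-b_kI\preceq A_k\preceq B_k$. The bounds on $B_k$ follow by induction, and they imply the claim for unsuccessful iterations. Relations (4) and (7) give (8). Since $B_{k+1}-A_k=\theta_k(b_kI-A_k)\preceq2\sigma_k\delta_kI$, we obtain (9).

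Finally, $r_kr_k^T/c_k=B_k-A_k\preceq2b_kI$, so $\|r_k\|^2\le4b_kp_k$. If $p_k<\sigma_k\delta_k^3$, then

$$\|g_{k+1}\|\le\|w_k\|+\|r_k\|\le\beta\sigma_k\delta_k^2+2(b_k\sigma_k\delta_k^3)^{1/2},$$

and (10) follows from $\sigma_k\delta_k\le b_k$. □

**Lemma 4** *We have $b_k\le\bar b$ for all $k$. Consequently $J\le\log_2(\bar b/b_0)$, and the sum of $b_k$ over the unsuccessful iterations is at most $\bar b$.*

*Proof* Let $\phi(t)=f(x_k+td_k)$. Integration by parts gives

$$\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1\big(\tfrac12-t\big)\big(\phi''(t)-\phi''(\tfrac12)\big)\,dt .$$

By (H2), the value $p_k$ used in Step 3 therefore satisfies

$$f_k-f(x_k+d_k)\ge p_k-\tfrac1{12}M\|d_k\|^3. \tag{11}$$

If $b_k<L+3MD$ for all $k$, the first claim is clear. Otherwise let $a$ be the first index with $b_a\ge L+3MD$. Then $b_a\le\bar b$ and $B_a=b_aI$. Writing $G_k=\nabla^2f(x_k)$, we show by induction that

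$$b_k=b_a\quad\text{and}\quad B_k\succeq G_k+M\delta_kI\qquad(k\ge a). \tag{12}$$

This holds for $k=a$ because $\delta_a\le D$. Assume it for some $k$, and put $\bar G=\int_0^1\nabla^2f(x_k+td_k)\,dt$ and $E=B_k-\bar G$. The matrix $\bar G$ is within $M\delta_k/2$ of the Hessian at either end of the step, so $E\succeq\frac12M\delta_kI$. Since $r_k=-Ed_k$, we get

$$c_k=d_k^TEd_k\ge\tfrac12M\|d_k\|^3>0,\qquad A_k-\bar G=E-\frac{Ed_kd_k^TE}{d_k^TEd_k}\succeq0,$$

the last relation by the Cauchy–Schwarz inequality. In particular $A_k\succeq-LI\succeq-b_kI$. Moreover, $R_k\ge f_k$, (4) and (11) give

$$R_k-f(x_k+d_k)\ge p_k-\tfrac16c_k\ge\tfrac23p_k .$$

Thus iteration $k$ is successful. Finally,

$$B_{k+1}-G_{k+1}=(1-\theta_k)(A_k-G_{k+1})+\theta_k(b_kI-G_{k+1})\succeq\big(-\tfrac12+3\big)M\delta_kI\succeq M\delta_{k+1}I .$$

This proves (12). The remaining claims hold because each unsuccessful iteration doubles $b_k$. □

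Before $b_k$ reaches $L+3MD$, which may never happen, accepted steps can increase $f$. The next lemma controls the whole run regardless.

**Lemma 5** *Let $t_k=f_{l(k)}-f_{k+1}$. Then $t_k\ge\mu p_k\ge0$, the sequence $F_k$ is nonincreasing, and for every $a\ge0$,*

$$\mu\sum_{k\ge a}p_k\le\sum_{k\ge a}t_k\le\frac{N+1}{(1-\eta_{\max})^N}\,F_a. \tag{13}$$

*Proof* Every iteration satisfies $f_{k+1}\le R_k-\mu p_k\le f_{l(k)}-\mu p_k$. This gives the first two claims. For $i>k$ we have

$$f_{i+1}\le R_i\le f_i+\eta_{\max}(f_{l(k)}-f_i),$$

and hence $f_{l(k)}-f_{i+1}\ge(1-\eta_{\max})(f_{l(k)}-f_i)$. It follows that each of $f_{k+1},\dots,f_{k+N+1}$ is at most $f_{l(k)}-(1-\eta_{\max})^Nt_k$. Therefore

$$(1-\eta_{\max})^Nt_k\le F_k-F_{k+N+1},$$

and summation proves (13). □

The condition $\eta_{\max}<1$ matters here. The numbers $f_{2j}=1+2^{-j}$, $f_{2j+1}=0$, $p_{2j}=1$ and $p_{2j+1}=2^{-j-1}$ satisfy the maximum rule for every $N\ge1$, although $\sum p_k=\infty$.

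We call an iteration *regular* if it is successful and $\delta_{k+1}<2\delta_k$.

**Lemma 6** *Let $T\ge1$. At least $(T-J)/2$ of the iterations $0,\dots,T-1$ are regular. If $\mathcal I\subseteq\{0,\dots,T-1\}$ is a set of consecutive integers and $P=\sum_{k\in\mathcal I}p_k$, then*

$$\sum_{k\in\mathcal I\ \mathrm{regular}}\|w_k\|\le\beta\bar\sigma^{1/3}T^{1/3}P^{2/3}+\frac{2\beta P}{\bar\delta_T}, \tag{14}$$

$$\sum_{k\in\mathcal I\cap S}\sigma_k\delta_k\le4\bar b+4\bar\sigma^{2/3}\sum_{k\in\mathcal I}p_k^{1/3}\le4\bar b+4\bar\sigma^{2/3}T^{2/3}P^{1/3}. \tag{15}$$

*Proof* The quotient $\delta_k/\bar\delta_k$ starts at 1 and never exceeds 1. A successful iteration that is not regular multiplies it by at least 2. A regular iteration multiplies it by at least $1/2$, and an unsuccessful one does not decrease it. So at least half of the successful iterations before $T$ are regular.

At a regular iteration $k<T$, either $p_k<\sigma_k\delta_k^3$ or $\delta_k>\bar\delta_{k+1}/2\ge\bar\delta_T/2$. By (8),

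$$\|w_k\|\le\beta\bar\sigma^{1/3}p_k^{2/3}+2\beta p_k/\bar\delta_T,$$

and Hölder's inequality gives (14).

Now split $\mathcal I\cap S$ into maximal runs of consecutive indices. On one run, $b_k=b$ and $\sigma_k=\sigma$ are constant, and Step 4 gives $\delta_{k+1}\le\delta_k/2+2(p_k/\sigma)^{1/3}$. The first radius of the run is at most $D$, so summing over the run yields

$$\sum\sigma\delta_k\le2b+4\sigma^{2/3}\sum p_k^{1/3}.$$

The value of $b$ at least doubles from one run to the next, so these values sum to at most $2\bar b$. This proves the first inequality in (15), and Hölder's inequality proves the second. □

## 3 Convergence analysis

We treat nonconvex objectives first and then turn to convex ones. The basic estimate is the following lemma. Summing the individual bounds $\|r_k\|^2\le4b_kp_k$ over $q$ iterations would only give $\|\sum r_k\|^2\le4q\bar b\sum p_k$. The lemma removes the factor $q$ as long as the radii sum to $O(D)$.

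**Lemma 7** *If $\mathcal I$ is a finite set of consecutive successful iterations, then*

$$\Big\|\sum_{k\in\mathcal I}r_k\Big\|^2\le4\Big(\bar b+\bar\sigma\sum_{k\in\mathcal I}\delta_k\Big)\sum_{k\in\mathcal I}p_k. \tag{16}$$

*Furthermore, for every $T$,*

$$\sum_{k\in S,\,k<T}\frac{\|r_k\|^2}{c_k}\le n\Big(5\bar b+2\sum_{k\in S,\,k<T}\sigma_k\delta_k\Big). \tag{17}$$

*Proof* Summing (9) over $\mathcal I$ and using $\|B_k\|\le\bar b$, we find

$$\sum_{k\in\mathcal I}\frac{r_kr_k^T}{c_k}\preceq2\Big(\bar b+\bar\sigma\sum_{k\in\mathcal I}\delta_k\Big)I .$$

For every unit vector $u$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{k\in\mathcal I}u^Tr_k\Big)^2\le\Big(\sum_{k\in\mathcal I}\frac{(u^Tr_k)^2}{c_k}\Big)\Big(\sum_{k\in\mathcal I}c_k\Big).$$

Together with $c_k\le2p_k$, these two relations prove (16).

For (17), sum the matrix inequalities of Lemma 3 over all $k<T$ and take traces. The term $B_0-B_T$ contributes at most $2n\bar b$. By Lemma 4, the unsuccessful iterations contribute at most $3n\bar b$. □

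Since (16) concerns sums of gradients, we monitor the averages

$$z_{i,j}=2^{-i}\sum_{k=j2^i+1}^{(j+1)2^i}x_k\qquad(i,j\ge0),$$

and define

$$\epsilon_T=\min\big\{\|\nabla f(z_{i,j})\|:\ (j+1)2^i\le T\big\}.$$

The points with $i=0$ are the iterates $x_1,\dots,x_T$, and there are fewer than $T$ others. Thus $T$ iterations, together with the identification of a point attaining $\epsilon_T$, cost at most $T+1$ function values and $2T+1$ gradients. The averages have no influence on the iterates.

**Theorem 8** *Suppose that* (H1) *and* (H2) *hold, and write $\delta=\bar\delta_T$. For every real number $q$ with $1\le q\le T/(4J+8)$,*

$$\epsilon_T\lesssim\Big(\frac{\bar b\Delta}{qT}\Big)^{1/2}+\frac{\Delta}{T\delta}+\bar\sigma q^2\delta^2+(\bar b\bar\sigma\delta^3)^{1/2}. \tag{18}$$

*Proof* Rounding $q$ down to a power of two changes the right-hand side by at most a constant factor, so we assume that $q$ is a power of two. There are two cases.

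*Case 1.* Some $k\le T$ has $\delta_k<\delta$. Take the first such $k$. Then $k\ge1$, and iteration $k-1$ must have been successful with $p_{k-1}<\sigma_{k-1}\delta_{k-1}^3$, because every other outcome gives $\delta_k\ge\min\{\delta_{k-1},\bar\delta_k\}\ge\delta$. Hence $\delta_{k-1}<2\delta$, and (10) bounds $\|g_k\|$ by a multiple of the last term in (18).

*Case 2.* We have $\delta_k\ge\delta$ for all $k\le T$. At least $3T/(4q)-2$ of the blocks $\{jq,\dots,(j+1)q-1\}$ lie in $[T/4,T-1]$. At most $J$ of them contain an unsuccessful iteration, so at least $T/(2q)$ contain only successful ones. By Lemma 5, one of the latter blocks, say $\mathcal I$, satisfies

$$\sum_{k\in\mathcal I}p_k\lesssim q\Delta/T .$$

By (5), we have $\delta\le\delta_k\le2\delta$ on $\mathcal I$. Relations (4), (8) and (16) now give

$$\Big\|\frac1q\sum_{k\in\mathcal I}g_{k+1}\Big\|\lesssim\frac{\Delta}{T\delta}+\Big(\frac{\bar b\Delta}{qT}\Big)^{1/2}+\Big(\frac{\bar\sigma\delta\Delta}{T}\Big)^{1/2}.$$

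The last term is the geometric mean of $\bar\sigma\delta^2$ and $\Delta/(T\delta)$, so it is bounded by the right-hand side of (18).

The point $z=q^{-1}\sum_{k\in\mathcal I}x_{k+1}$ is one of the monitored averages, and $\|x_{k+1}-z\|\le2q\delta$ for $k\in\mathcal I$. Expand each $g_{k+1}$ about $z$. The linear terms cancel in the sum, so (H2) yields

$$\Big\|\nabla f(z)-\frac1q\sum_{k\in\mathcal I}g_{k+1}\Big\|\le2Mq^2\delta^2\le2\bar\sigma q^2\delta^2 .$$

This proves (18). □

When the dimension is small, the trace inequality gives a better bound, and no averaging is needed.

**Theorem 9** *Suppose that* (H1) *and* (H2) *hold. If $T\ge\max\{1,2J\}$ and $\delta=\bar\delta_T$, then*

$$\epsilon_T\le\min_{1\le k\le T}\|g_k\|\lesssim\frac{\Delta}{T\delta}+\Big(\frac{n\bar\sigma\delta\Delta}{T}\Big)^{1/2}+\frac{(n\bar b\Delta)^{1/2}}{T}. \tag{19}$$

*Proof* Condition (5) gives $\sum_{k<T}\delta_k\le2\sqrt{T(T+1)}\,\delta\le3T\delta$. By the Cauchy–Schwarz inequality, (8), (13) and (17),

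$$\sum_{k\in S,\,k<T}\|r_k\|\lesssim\big(n(\bar b+\bar\sigma T\delta)\Delta\big)^{1/2}.$$

Average the inequality $\|g_{k+1}\|\le\|w_k\|+\|r_k\|$ over the regular iterations $k<T$, of which there are at least $T/4$. Using (14), we obtain (19) with the additional term $\bar\sigma^{1/3}(\Delta/T)^{2/3}$. If $X$ and $Y$ denote the first two terms on the right of (19), this additional term is at most $X^{1/3}Y^{2/3}\le X+Y$. □

**Corollary 10** *Suppose that* (H1) *and* (H2) *hold.*

(a) *Use the caps* (6)*. There is a constant $K$, depending on $L$, $M$, $\Delta$ and the scalar parameters of Step 0 but not on $n$, such that*

$$\epsilon_T\le K\min\big\{T^{-4/7},\ n^{1/3}T^{-2/3}\big\}\qquad\text{for all }T\ge(4J+8)^{7/6}.$$

*Hence, for $0<\epsilon\le1$, a point with gradient norm at most $\epsilon$ is found with $O(\min\{\epsilon^{-7/4},\sqrt n\,\epsilon^{-3/2}\})$ function and gradient evaluations.*

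(b) *Let $0<\epsilon\le L^2/M$ and $q=(L^2/(M\epsilon))^{1/4}$. Choose $b_0=4L$, $D=L/M$ and the constant cap $\bar\delta_k=q^{-1}(\epsilon/M)^{1/2}$. Then $\epsilon_T\lesssim\epsilon$ whenever*

$$T\ge\max\big\{8q,\ \Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big\}.$$

*Proof* (a) Suppose first that $n\ge(T+1)^{2/7}$. Then $\bar\delta_T=D(T+1)^{-3/7}$. With $q=T^{1/7}$, the first three terms of (18) are $O(T^{-4/7})$ and the last is $O(T^{-9/14})$.

If $n<(T+1)^{2/7}$, then $\bar\delta_T=D(n(T+1))^{-1/3}$, and every term on the right of (19) is $O(n^{1/3}T^{-2/3})$. In each case the bound obtained is, up to an absolute factor, the smaller of the two. The evaluation count follows because Lemma 4 bounds $J$ independently of $n$.

(b) Here $\bar b=8L$ and $\bar\sigma=8M$. Since $b_0=L+3MD$, relation (12) shows that $J=0$. The cap $\delta$ is at most $D$, and the hypothesis on $T$ gives $\Delta/T\le\epsilon\delta$. The claim follows from (18) and the identities

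$$L\delta/q=\epsilon,\qquad Mq^2\delta^2=\epsilon,\qquad LM\delta^3=\epsilon^2/q .\qquad\square$$

For the remaining results we add one assumption. The algorithm is unchanged, and any caps satisfying (5) may be used.

- **(H3)** The function $f$ is convex, and the level set $\{x:f(x)\le f_0\}$ is bounded.

Fix a minimizer $x^*$, put $e_k=x_k-x^*$, and define

$$\Lambda(F)=\max\{\|x-x^*\|:\ f(x)\le f^*+F\},\qquad 0<F\le\Delta .$$

The next lemma bounds the work needed to halve $F_k$. Its proof follows the value that the model assigns to $x^*$.

**Lemma 11** *Suppose that* (H1)–(H3) *hold. Let $T\ge1$, $0<F\le\Delta$ and $\mathcal I=\{k<T:\ F/2<F_k\le F\}$. The number $s$ of regular iterations in $\mathcal I$ satisfies*

$$s\lesssim\Lambda(F)\left[\Big(\frac{\bar b}{F}\Big)^{1/2}+\Big(\frac{\bar\sigma T}{F}\Big)^{1/3}+\frac1{\bar\delta_T}\right]. \tag{20}$$

*Proof* Write $\Lambda=\Lambda(F)$. By Lemma 5, the set $\mathcal I$ consists of consecutive integers, both $\sum_{\mathcal I}p_k$ and $\sum_{\mathcal I}t_k$ are $\lesssim F$, and $\|e_k\|,\|e_{k+1}\|\le\Lambda$ for $k\in\mathcal I$. Define

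$$V_k=2\big(m_k(-e_k)-m_k(0)\big)=e_k^TB_ke_k-2g_k^Te_k .$$

Since $\|g_k\|\le L\|e_k\|$, we have $|V_k|,|V_{k+1}|\le2\bar b\Lambda^2$ for $k\in\mathcal I$.

Let $k\in\mathcal I\cap S$. The secant equation $A_kd_k=y_k$ gives

$$e_{k+1}^TA_ke_{k+1}-e_k^TA_ke_k=y_k^T(e_k+e_{k+1})=2g_{k+1}^Te_{k+1}-2g_k^Te_k+2p_k .$$

Combining this identity with (9), we get

$$\frac{(r_k^Te_k)^2}{c_k}\le V_k-V_{k+1}+2p_k+2\sigma_k\delta_k\Lambda^2 .$$

For an unsuccessful $k\in\mathcal I$, Lemma 3 gives $0\le V_k-V_{k+1}+3b_k\Lambda^2$. We sum these inequalities over $\mathcal I$ and use Lemma 4 and (15) to find

$$\sum_{k\in\mathcal I\cap S}\frac{(r_k^Te_k)^2}{c_k}\lesssim\bar b\Lambda^2+F+\Lambda^2(\bar\sigma T)^{2/3}F^{1/3}.$$

Since $\sum_{\mathcal I\cap S}c_k\lesssim F$, the Cauchy–Schwarz inequality yields

$$\sum_{k\in\mathcal I\cap S}|r_k^Te_k|\lesssim\Lambda(\bar bF)^{1/2}+F+\Lambda(\bar\sigma T)^{1/3}F^{2/3}. \tag{21}$$

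On the other hand, convexity and (4) show that every $k\in\mathcal I\cap S$ satisfies

$$\frac F2-t_k\le f_{k+1}-f^*\le g_{k+1}^Te_{k+1}=w_k^Te_{k+1}+r_k^Te_k-c_k\le\Lambda\|w_k\|+|r_k^Te_k| .$$

Sum this over the regular iterations in $\mathcal I$, apply (14) and (21), and divide by $F$. The result is (20) with an additional term 1. By (H2), the ball of radius $(2F/L)^{1/2}$ about $x^*$ lies in $\{f\le f^*+F\}$. Hence $1\le\Lambda(\bar b/F)^{1/2}$, and the additional term can be dropped. □

**Theorem 12** *Suppose that* (H1)–(H3) *hold. Let $0<\epsilon<\Delta$, and let $T$ be an index with $f_{l(T)}-f^*>\epsilon$.*

(a) *With $\Lambda=\Lambda(\Delta)$,*

$$T\lesssim\Big(\frac{\bar b\Lambda^2+\bar\sigma\Lambda^3}{\epsilon}\Big)^{1/2}+\Big(\frac{\Lambda}{\bar\delta_0}\log\frac{2\Delta}{\epsilon}\Big)^2+J .$$

*In particular $f_k-f^*=O(1/k^2)$, with a constant that does not depend on $n$.*

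(b) *If $f$ is strongly convex with modulus $\nu>0$, then*

$$T\lesssim\Big(\frac{\bar b}{\nu}\Big)^{1/2}\log\frac{2\Delta}{\epsilon}+\Big(\frac{\bar\sigma^2\Delta}{\nu^3}\Big)^{1/4}+\frac{\Delta}{\nu\bar\delta_0^2}+J .$$

*Proof* We may assume $T\ge1$. Apply Lemma 11 with $F=2^{-j}\Delta$ for each integer $j\ge0$ such that $2^{-j}\Delta>\epsilon$. There are at most $\log_2(2\Delta/\epsilon)$ such values, and the corresponding sets $\mathcal I$ cover $\{0,\dots,T-1\}$. By Lemma 6 they contain at least $(T-J)/2$ regular iterations. Also, (5) gives $1/\bar\delta_T\le(2T)^{1/2}/\bar\delta_0$.

For (a), we use $\Lambda(F)\le\Lambda$ and sum the geometric series to obtain

$$T\lesssim J+\Lambda\Big(\frac{\bar b}{\epsilon}\Big)^{1/2}+\Lambda\Big(\frac{\bar\sigma}{\epsilon}\Big)^{1/3}T^{1/3}+\frac{\Lambda}{\bar\delta_0}\Big(\log\frac{2\Delta}{\epsilon}\Big)T^{1/2}.$$

For (b), we use $\Lambda(F)\le(2F/\nu)^{1/2}$ instead and obtain

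$$T\lesssim J+\Big(\frac{\bar b}{\nu}\Big)^{1/2}\log\frac{2\Delta}{\epsilon}+\frac{\bar\sigma^{1/3}\Delta^{1/6}}{\nu^{1/2}}\,T^{1/3}+\frac{(\Delta/\nu)^{1/2}}{\bar\delta_0}\,T^{1/2}.$$

By Young's inequality, a bound $T\lesssim a_1+a_2T^{1/3}+a_3T^{1/2}$ implies $T\lesssim a_1+a_2^{3/2}+a_3^2$. This proves both estimates. The right-hand side in (a) is $O(\epsilon^{-1/2})$ on $(0,\Delta)$, and $f_k\le f_{l(k)}$, which gives the rate $O(1/k^2)$. □

If $b_0=O(L)$ and $D$ is of order $L/M$, the leading terms in Theorem 12 are of order $((L\Lambda^2+M\Lambda^3)/\epsilon)^{1/2}$ and $(L/\nu)^{1/2}\log(2\Delta/\epsilon)$. We finish by showing that forgetting does not prevent fast local convergence. The Dennis–Moré condition, in the form $\|r_k\|=o(\|d_k\|)$, is proved rather than assumed.

**Theorem 13** *Suppose that* (H2) *holds and that $f$ is strongly convex. Then Algorithm* 1 *either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

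*Proof* Strong convexity implies (H1) and (H3). Let $\nu$ be the modulus, and assume that the run is infinite. By Lemma 4, all sufficiently late iterations are successful.

Theorem 12(b) shows that $F_k$ tends to zero geometrically, and by (13) so does $p_k$. The first inequality in (15) then gives $\sum_{k\in S}\sigma_k\delta_k<\infty$, and (17) gives $\sum_{k\in S}\|r_k\|^2/c_k<\infty$. Since $c_k\le\|r_k\|\|d_k\|$, we conclude that

$$\|r_k\|=o(\|d_k\|). \tag{22}$$

Next, for $k\in S$, strong convexity and (7) yield

$$\nu\|d_k\|^2\le y_k^Td_k\le d_k^TB_kd_k=2\big(m_k(0)-m_k(d_k)+w_k^Td_k\big)\le2(1+\beta)p_k .$$

Thus $d_k\to0$. Put $h_k=f_k-f^*$. By (11), we have $h_k-h_{k+1}\ge p_k/2$ for all large $k$.

We claim that $h_k/\delta_k^3$ is bounded. For large $k$ there are three possibilities.

- If $\delta_{k+1}=2\delta_k$, the quotient does not increase.
- If $\delta_{k+1}=\bar\delta_{k+1}$, the new quotient is at most $h_{k+1}(k+2)^{3/2}/\bar\delta_0^3$, which tends to zero.
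- If $\delta_{k+1}=\delta_k/2$, then (10) and $h_{k+1}\le\|g_{k+1}\|^2/(2\nu)$ bound the new quotient by $4(\beta+2)^2\bar b\bar\sigma/\nu$.

This proves the claim. It follows from (8) that

$$\|w_k\|\le2\beta h_k/\delta_k=O(h_k^{2/3})=O(\|e_k\|^{4/3}).$$

Together with (22), this gives

$$\nu\|e_{k+1}\|\le\|g_{k+1}\|\le\|w_k\|+\|r_k\|=o\big(\|e_k\|+\|e_{k+1}\|\big).$$

Therefore $\|e_{k+1}\|=o(\|e_k\|)$. □

## 4 Conclusions

For objectives with a Lipschitz gradient and Hessian, one nonmonotone SR1 trust-region algorithm attains the dimension-free orders of accelerated gradient methods on nonconvex problems bounded below, on convex problems with bounded level sets, and on strongly convex problems. It improves the nonconvex order when the dimension is small, and it converges superlinearly under strong convexity. Each step approximately minimizes a quadratic model at the current point, so the acceleration comes from the model rather than from extrapolation.

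The results have some limits. They count evaluations and not arithmetic operations. They require the accuracy condition (7), which a Cauchy or Steihaug–Toint step need not satisfy, and they do not cover SR1 without forgetting. The bound $O(\epsilon^{-7/4})$ allows the output to be an average of iterates. Finally, the analysis shows that the reference value (3) preserves these orders, not that it improves on the monotone choice $N=0$. We have not tested the algorithm numerically.
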